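\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\F}{\mathbb F}
\newcommand{\mcA}{\mathcal A}
\newcommand{\mcD}{\mathcal D}
\newcommand{\mcO}{\mathcal O}
\newcommand{\mcS}{\mathcal S}
\newcommand{\al}{\alpha}
\newcommand{\de}{\delta}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\e}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\Om}{\Omega}
\newcommand{\pt}{\partial}
\newcommand{\im}{\mathrm i}
\newcommand{\df}{\,\mathrm d}
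\DeclareMathOperator{\st}{st}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Image}{Im}

\begin{document}

\title{Eigenvalue Separation and Weak Observability from Finitely Many Boundary Points for a Class of Degenerate Schr\"odinger Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether finitely many boundary points can observe the Schr\"odinger equation on the unit square with coefficient matrix $A=\diag(x_1^{\al_1},x_2^{\al_2})$, where $\al_1,\al_2\in[0,1)$. For the Laplacian they cannot, because its multiplicities are unbounded. We show that the Laplacian is the only exception.

More precisely, there is an absolute constant $K$ such that, for all $(\al_1,\al_2)\ne(0,0)$ and all $\la\ge1$, at most $K$ eigenvalues, counted with multiplicity, lie within $\max\{\al_1,\al_2\}\la^{-K}$ of $\la$. No arithmetic condition is imposed on the exponents. This follows from a general criterion for sums of two spectra with Sturm--Liouville asymptotics: their multiplicities are bounded whenever one of the two formal asymptotic series is not algebraic. The proof combines a determinant estimate with a count of zeros over a non-archimedean field, and it gives no value for $K$.

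For each such pair of exponents, the flux at almost every $K$-tuple of points of a non-degenerate side then determines the solution in any time
\[
T>T_*=\frac{2}{(2-\al_1)(2-\al_2)},
\]
with an observability inequality in a weak spectral norm. The same holds for the flux and its first $2K-1$ tangential derivatives at any one point of that side. With $L$ scalar measurements of this kind, the inequality fails for $T<T_*/L$.
\end{abstract}

\section{Introduction}\label{S1}

Let $\Om=(0,1)^2$ and $T>0$. We study the equation
\begin{equation}\label{eq}
\begin{cases}
\im\pt_t\vp-\Div(A\nabla\vp)=0,&\text{in }\Om\times(0,T),\\
\vp=0,&\text{on }\pt\Om\times(0,T),\\
\vp(0)=\vp^0,&\text{in }\Om,
\end{cases}
\end{equation}
where
\[
A=\diag(x_1^{\al_1},x_2^{\al_2}),\qquad \al_1,\al_2\in[0,1).
\]
We write $\mcA=-\Div(A\nabla\,\cdot\,)$ and $\al_*=\max\{\al_1,\al_2\}$. The eigenvalues of $\mcA$ are the sums $\la_{nm}=\la_n^{(1)}+\la_m^{(2)}$ of two one-dimensional spectra, each made of rescaled squares of Bessel zeros.

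Yang, Gu, Zhao and Zhou \cite{YGZZ} proved that the flux through the two whole sides $\{x_1=1\}$ and $\{x_2=1\}$ controls the energy of \eqref{eq} when $T$ is large enough. Their shape design method passes through the truncated squares $\Om_\de=(\de,1)^2$; see \cite{YSGZ,YSWZ} for related models. For the Laplacian, Tenenbaum and Tucsnak \cite{TT} showed that two perpendicular boundary segments suffice, in any time. We ask whether the observed set can be \emph{finite}.

By the rank condition of Fattorini \cite{Fa}, finitely many scalar measurements can determine all solutions only if the multiplicities are bounded. This fails for $\al_*=0$, since an integer can be a sum of two squares in arbitrarily many ways. For $\al_*>0$ one must bound the number of solutions of $\la_n^{(1)}+\la_m^{(2)}=\la$. A genericity argument says nothing about a given pair of exponents, and the exponents may be arbitrary real numbers.

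The general multiplicity bounds for planar domains grow linearly with the index of the eigenvalue; see \cite{CLZ} and its references. Bounded multiplicity is known for the disk and for the clamped disk, where it rests on the transcendence theorems of Siegel and Shidlovskii \cite{LM}. The closest earlier work that we know is that of Rudnick and Wigman \cite{RW}. They observed that the term of order $n^{-2}$ in the one-dimensional eigenvalues splits arithmetic multiplicities. They bounded the Robin multiplicities of a rectangle when the Robin parameter is small and the squared aspect ratio is $1$ or badly approximable. We use the same term, but need neither smallness nor a Diophantine condition.

We prove that there is an absolute constant $K$ such that
\begin{equation}\label{intro-sep}
\#\bigl\{(n,m):|\la_{nm}-\la|\le\al_*\la^{-K}\bigr\}\le K
\qquad\text{whenever }\al_*>0\text{ and }\la\ge1.
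\end{equation}
The same holds on $\Om_\de$, $0<\de\le\frac14$, with $K$ depending only on $\de$. There are two steps. First, the determinant method of Bombieri and Pila \cite{BP} puts the pairs $(n,m)$ in question on an algebraic curve. That method normally needs $O(\la^\e)$ curves, but the form of the eigenvalue asymptotics lets us use a single curve of bounded degree. Second, if \eqref{intro-sep} failed, these points would give infinitely many zeros of an analytic function over Robinson's asymptotic field \cite{LR}, in which the asymptotic series of the eigenvalues converge. In the spirit of Skolem's $p$-adic method, the function must then vanish identically. This forces the asymptotic series to be algebraic, whereas for Bessel zeros it diverges. The argument uses only asymptotic expansions, so it also gives a criterion for separable operators with arbitrary smooth coefficients.

From \eqref{intro-sep} we deduce that, if $\al_*>0$ and $T>T_*=2/((2-\al_1)(2-\al_2))$, then for almost every $(y_1,\dots,y_K)\in(0,1)^K$ there is $C>0$ such that
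\[
\sum_{n,m}e^{-C\sqrt{\la_{nm}}\log(2+\la_{nm})}|\vp^0_{nm}|^2
\le\sum_{l=1}^K\int_0^T|\pt_{x_1}\vp(1,y_l,t)|^2\df t .
\]
Here $\vp^0_{nm}$ are the Fourier coefficients of $\vp^0$. The norm on the left is much weaker than the energy, so this does not contain the inequality of \cite{YGZZ}. The passage from eigenvalue separation to observability follows the classical moment method. That the Weyl density creates a positive minimal time in two dimensions was shown, for other Schr\"odinger control systems, by Beauchard, Chitour, Kateb and Long \cite{BCKL}.

Section \ref{S2} collects the spectral facts that we need. Section \ref{S3} proves the separation of the eigenvalues, and Section \ref{S4} treats observability. A standard construction of entire functions is left to Section \ref{S5}.

The main results are the general separation criterion (Theorem \ref{T-general} and Corollary \ref{C-pair}), the estimate \eqref{intro-sep} (Theorem \ref{T-sep}), and the observability from finitely many points (Theorem \ref{T-obs}).

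\section{Preliminary}\label{S2}

Throughout the paper $\de\in[0,\frac14]$ is fixed, and \eqref{eq} is posed on $\Om_\de=(\de,1)^2$. The degenerate problem is the case $\de=0$. We omit $\de$ from the notation for operators and eigenvalues.

\subsection{Method of separation of variables}

The operator $\mcA$ is defined by the closure of the form $\int_{\Om_\de}\nabla u\cdot A\nabla\bar u\df x$ on $C_0^\infty(\Om_\de)$. The operators $\mcA^{(i)}=-\pt_x(x^{\al_i}\pt_x)$ on $(\de,1)$ are defined in the same way. They have simple eigenvalues $\la_n^{(i)}$, $n\in\N^*$, and real normalized eigenfunctions $\Phi_n^{(i)}$. The products $\Phi_n^{(1)}\Phi_m^{(2)}$ form an orthonormal eigenbasis of $\mcA$, and the solution with datum $\vp^0\in L^2(\Om_\de)$ is
\begin{equation}\label{series}
\vp(x,t)=\sum_{n,m\ge1}\vp^0_{nm}e^{\im\la_{nm}t}\Phi_n^{(1)}(x_1)\Phi_m^{(2)}(x_2),
\qquad\la_{nm}=\la_n^{(1)}+\la_m^{(2)};
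\end{equation}
see \cite[Sections 2 and 3]{YGZZ}.

In the rest of this section we drop the index $i$. For $\al\in[0,1]$ set
\[
\kappa=\frac{2-\al}2,\quad\nu=\frac{1-\al}{2-\al},\quad\rho=\de^\kappa\le\frac12,\quad
\ell=\frac{1-\rho}{\kappa}\le2,\quad\sigma=\frac\pi\ell .
\]
Let $a=\frac\nu2-\frac14$ if $\de=0$, and $a=0$ if $\de>0$. Put $X_n=\sigma(n+a)$. Then
\begin{equation}\label{param}
\sigma\ge1,\qquad X_n\ge1,\qquad|\sigma-\sigma_0|+|a|\le C\al,\quad\text{where }\sigma_0=\frac{\pi}{1-\de}.
\end{equation}
For $\de=0$ and $\al<1$ one has $\la_n=(\kappa j_{\nu,n})^2$, where $j_{\nu,n}$ is the $n$-th positive zero of $J_\nu$ \cite{Gu}. By domain monotonicity, $\la_1\ge(j_{0,1}/2)^2>1$ for every $\de$.

\begin{lemma}\label{L-energy}
For $\al\in[0,1)$ and $x\in(\de,1]$,
\[
2(1-\al)\la_n\le x^\al\Phi_n'(x)^2+\la_n\Phi_n(x)^2\le3\la_nx^{-\al}.
\]
\end{lemma}

\begin{proof}
Call the middle term $E(x)$. The differential equation gives $E'=-\al x^{\al-1}(\Phi_n')^2\le0$ and $(x^\al E)'=\al x^{\al-1}\la_n\Phi_n^2\ge0$. Hence $E(1)\le E(x)\le x^{-\al}E(1)$. Since $\int_\de^1E\df x=2\la_n$, integration yields $2(1-\al)\la_n\le E(1)\le\frac83\la_n$.
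\end{proof}

\subsection{Spectrum of $\mcA^{(i)}$}

We recall some facts on Bessel functions of order $\nu\ge0$ from \cite[\S\S6.12, 13.74]{Wa} and \cite[\S10.18]{DLMF}. Write $J_\nu=M_\nu\sin\vartheta_\nu$ and $Y_\nu=-M_\nu\cos\vartheta_\nu$ on $(0,\infty)$, with $M_\nu>0$ and $\vartheta_\nu$ continuous, $\vartheta_\nu(0)=0$. The function $M_\nu$ is strictly decreasing, and $\vartheta_\nu'(r)=2/(\pi rM_\nu(r)^2)$. Hankel's integral
\[
W(z,\nu)=\frac1{\Gamma(\nu+\frac12)}\int_0^\infty e^{-u}u^{\nu-\frac12}\Bigl(1+\frac{\im uz}2\Bigr)^{\nu-\frac12}\df u
\]
satisfies $J_\nu(r)+\im Y_\nu(r)=\sqrt{2/(\pi r)}\,e^{\im(r-\nu\pi/2-\pi/4)}W(1/r,\nu)$. It is smooth and nonzero on $\R\times[0,\infty)$. Its argument $\psi(z,\nu)$, normalized by $\psi(0,\nu)=0$, is smooth and odd in $z$, and $\psi(z,\frac12)=0$. We have
\begin{equation}\label{phase}
\vartheta_\nu(r)=r-\pi\Bigl(\frac\nu2-\frac14\Bigr)+\psi(1/r,\nu).
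\end{equation}
Finally, the Taylor series at $z=0$ of $(1-z^2\pt_z\psi)^{-1}=|W|^2$ is
\begin{equation}\label{modulus}
\sum_{k\ge0}\binom{2k}k\frac{z^{2k}}{16^k}\prod_{l=1}^k\bigl(4\nu^2-(2l-1)^2\bigr).
\end{equation}

A real formal series $v=\sum_{k\ge0}v_ks^{-k}$ is \emph{algebraic} if $P(s,v)=0$ for some nonzero real polynomial $P$. An algebraic series converges for large $s$. We call a series \emph{divergent} if its radius of convergence is zero.

\begin{lemma}\label{L-asym}
There are continuous functions $v_k$ on $[0,1]$, and constants $C_M$ depending only on $M$ and $\de$, such that
\begin{equation}\label{asym}
\Bigl|X_n^2-\la_n-\al\sum_{k<M}v_k(\al)\la_n^{-k}\Bigr|\le C_M\,\al\,\la_n^{-M}
\end{equation}
for all $M\ge0$, $n\ge1$ and $\al\in[0,1)$. The series $\sum_kv_k(\al)s^{-k}$ is divergent for every $\al\in[0,1]$, including $\al=0$.
\end{lemma}

\begin{proof}
{\it Step 1. The expansion.} The solutions of $-(x^\al u')'=\omega^2u$ are $x^{(1-\al)/2}$ times Bessel functions of order $\nu$ and argument $\omega x^\kappa/\kappa$. So $\omega^2$ is an eigenvalue exactly when $\vartheta_\nu(\omega/\kappa)-\vartheta_\nu(\rho\omega/\kappa)\in\pi\N^*$. This function of $\omega$ increases from $0$ to $\infty$, because $r\vartheta_\nu'(r)$ is positive and increasing. It therefore equals $\pi n$ at $\omega=\sqrt{\la_n}$. By \eqref{phase},
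\[
X_n=\omega+\al h(1/\omega,\al),\qquad
h(z,\al)=\frac{\psi(\kappa z,\nu)-\psi(\kappa z/\rho,\nu)}{\al\ell},
\]
where the second term of the numerator is omitted if $\de=0$. The numerator vanishes at $\al=0$, so $h$ is smooth on $[-1,1]\times[0,1]$. It is odd in $z$. Thus $X_n^2-\la_n=\al V(1/\omega,\al)$, where $V=2h/z+\al h^2$ is smooth and even in $z$. Taylor's formula gives \eqref{asym}.

{\it Step 2. Divergence.} Suppose that the Taylor series of $V(\cdot,\al)$ converges. Then so does that of $h(\cdot,\al)$, because $h=zV/2$ if $\al=0$, and $1+\al zh=(1+\al z^2V)^{1/2}$ near $z=0$ if $\al>0$. Note that $|1-\rho^{-k}|\ge1$ for $k\ge1$ when $\de>0$, and that $\mathrm d\nu/\mathrm d\al\neq0$. Hence the Taylor series of $\psi(\cdot,\nu)$ converges if $\al>0$, and that of $\pt_\nu\psi(\cdot,\frac12)$ converges if $\al=0$. In the first case \eqref{modulus} converges for some $\nu\in[0,\frac12)$. In the second its $\nu$-derivative at $\frac12$ converges. The ratio test excludes both.
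\end{proof}

\section{Separation of the eigenvalues}\label{S3}

\subsection{Lattice points near an ellipse}

\begin{lemma}\label{L-det}
There is an absolute constant $D$ with the following property. Let $b\ge1$ and $N\ge N_0(b)$. Let $\sigma_1,\sigma_2\ge1$, $a_1,a_2\in\R$ and $c_1,c_2\in[-b,b]$. Let $Z$ be the set of points
\[
(X,Y)=\bigl(\sigma_1(n+a_1),\sigma_2(m+a_2)\bigr)\in[1,\infty)^2,\qquad n,m\in\mathbb Z,
\]
such that
\begin{equation}\label{near}
\Bigl|X^2+Y^2-N^2-\frac{c_1}{X^2}-\frac{c_2}{Y^2}\Bigr|\le b\,(X^{-4}+Y^{-4}).
\end{equation}
Then $P(X^2,Y^2)=0$ on $Z$ for some nonzero real polynomial $P$ of degree at most $D$.
\end{lemma}

\begin{proof}
It suffices to find $P_0\ne0$ of absolutely bounded degree with $P_0(X,Y)=0$ on $Z$, since $\prod_{\pm,\pm}P_0(\pm X,\pm Y)$ is a polynomial in $X^2$ and $Y^2$. By symmetry we treat only the points with $X\le Y$. Constants in this proof depend only on $b$.

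{\it Step 1. Two small polynomials.} Put $u=X^2$ and
\[
Q=X^2+Y^2-N^2,\qquad R=(uQ-c_1)\Bigl(1-\frac u{N^2}\Bigr)-\frac{c_2u}{N^2}.
\]
At our points $|Q|\le4b/u$. So $X\le N$ and $N/2\le Y\le2N$ if $N_0$ is large. By \eqref{near}, $uQ-c_1=c_2u/Y^2+O(1/u)$. Since $1-u/N^2=(Y^2-Q)/N^2$, we get $R=-c_2uQ/(Y^2N^2)+O(1/u)$. Hence
\begin{equation}\label{small}
|Q|+|R|\le CX^{-2}.
\end{equation}
If $X^2\le N$, then $|Y-N|\le(N+4b)/(Y+N)<1$. These points lie on at most two lines. From now on $\sqrt N\le X\le N$, and in particular $Y\le2X^2$.

{\it Step 2. A determinant.} Consider the monomials
\begin{equation}\label{monomials}
X^{e+2j}Y^{e'+2k},\qquad e,e'\in\{0,1\},\quad j,k\ge0,\quad j+k\le21.
\end{equation}
There are $4\cdot253=1012$ of them. Let $\Delta$ be the determinant of their values at $1012$ of our points. The set of exponents in \eqref{monomials} is stable under lowering either exponent. So these monomials are obtained from the same monomials in $n,m$ by a triangular matrix whose diagonal entries are products of powers of $\sigma_1$ and $\sigma_2$. Consequently
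\begin{equation}\label{integer}
\Delta=0\quad\text{or}\quad|\Delta|\ge1.
\end{equation}

We make two unitriangular changes of basis, which preserve $\Delta$. First, replace \eqref{monomials} by $X^eY^{e'}u^jQ^k$. This adds only terms with smaller $k$. Second, for the $190$ pairs with $j,k\ge1$ and $j+k\le20$, replace the factor $u^jQ^k$ by
\[
u^{j-1}Q^{k-1}R=u^jQ^k-\frac{u^{j+1}Q^k}{N^2}-c_1u^{j-1}Q^{k-1}+\frac{c_1-c_2}{N^2}u^jQ^{k-1}.
\]
This adds only basis elements with smaller $k$, or with the same $k$ and larger $j$.

By \eqref{small}, each element of the final basis is $O(X^p)$ at our points. Here $p=e+2e'+2(j-k)$ for the elements that the second change leaves alone, and $p=e+2e'+2(j-k)-2$ for the others. In all cases $p\le45$. The numbers $j-k$ sum to zero by symmetry, and $\sum_{e,e'}(e+2e')=6$. So the sum of all the exponents $p$ is
\[
6\cdot253-2\cdot4\cdot190=-2.
\]

{\it Step 3. Conclusion.} Let $\eta=1/(45\cdot1012)$ and $U\ge\sqrt N$. If all $1012$ points satisfy $U\le X\le U^{1+\eta}$, then $X^p\le U^{p+45\eta}$ at each of them. Hence $|\Delta|\le CU^{-1}<1$ for large $N_0$, and $\Delta=0$ by \eqref{integer}. The matrix of values of \eqref{monomials} at all the points in this range therefore has rank less than $1012$. So a nontrivial combination of these monomials vanishes at all of them. Finally, $\lceil\log2/\log(1+\eta)\rceil$ such ranges cover $[\sqrt N,N]$. We multiply the resulting polynomials.
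\end{proof}

\subsection{Zeros over an asymptotic field}\label{S3.2}

Let $\la_j\to\infty$ be any real sequence, and fix a nonprincipal ultrafilter on the indices $j$. Limits in $j$, and the words ``for most $j$'', refer to this ultrafilter. For a real sequence $x=(x_j)$ put
\[
\|x\|=\exp\Bigl(\lim_j\frac{\log|x_j|}{\log\la_j}\Bigr)\in[0,\infty].
\]
The sequences with $\|x\|<\infty$, modulo those with $\|x\|=0$, form Robinson's field $\F$. It is complete for the non-archimedean absolute value $\|\cdot\|$ \cite{LR}. The class $\la$ of $(\la_j)$ has $\|\la\|=e$.

Let $\F_b$ be the subring of classes of bounded sequences. Its elements have $\|x\|\le1$, and $\st x=\lim_jx_j$ is a ring homomorphism $\F_b\to\R$. If $\|x\|<1$, then $x\in\F_b$ and $\st x=0$.

Let $\mathbb L$ be the completion of an algebraic closure of $\F$, and set
\[
\mcD=\bigl\{s\in\mathbb L:\ e^{1/2}\le\|s\|\le e,\ \ \|\la-s\|\ge e^{1/2}\bigr\}.
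\]
This is a closed disk with two open disks removed, so it is a connected affinoid subset of the projective line. A function on $\mcD$ is \emph{holomorphic} if it is a uniform limit of rational functions without poles in $\mcD$. We use two standard facts \cite[Chapter 2]{FvdP}:
\begin{itemize}
\item a holomorphic function on $\mcD$ with infinitely many zeros vanishes identically;
\item a Laurent series that converges and vanishes on the whole circle $\|s\|=e^{1/2}$ has zero coefficients.
\end{itemize}
If $v(s)=\sum_{k\ge0}v_ks^{-k}$ has coefficients in $\F_b$, then $v(s)$ and $v(\la-s)$ converge uniformly on $\mcD$, and so are holomorphic.

\begin{lemma}\label{L-zeros}
Let $v^{(1)},v^{(2)}\in\F_b[[s^{-1}]]$, and suppose that the real series $\st v^{(1)}$ is not algebraic. Let $B_0,\dots,B_d$ be polynomials over $\F$ in $s$ and $v^{(2)}(\la-s)$. If
\[
H(s)=\sum_{i=0}^dB_i(s)\,v^{(1)}(s)^i
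\]
has infinitely many zeros in $\mcD$, then every $B_i$ vanishes identically on $\mcD$.
\end{lemma}

\begin{proof}
By the first fact, $H=0$ on $\mcD$. For $\|s\|<e$ we may expand $(\la-s)^{-k}$ in powers of $s/\la$. This gives $B_i(s)=\sum_{l\ge0}B_{il}s^l$, with $B_{il}\in\F$ and $\|B_{il}\|\le Ce^{-l}$. Let $\beta_{i,q}\in\F_b$ be the coefficient of $s^q$ in $(v^{(1)})^i$. The circle $\|s\|=e^{1/2}$ lies in $\mcD$, so the second fact gives
\begin{equation}\label{laurent}
\sum_{i,l}B_{il}\,\beta_{i,q-l}=0\qquad\text{for all }q\in\mathbb Z.
\end{equation}

Suppose that some $B_{il}\ne0$. The set $I$ of indices at which $\|B_{il}\|$ is maximal is finite. Among these coefficients, choose one whose representing sequence is largest in modulus for most $j$, and divide \eqref{laurent} by it. Now $B_{il}\in\F_b$ for $(i,l)\in I$, and one of these coefficients is $1$. The part of the sum \eqref{laurent} outside $I$ has absolute value less than $1$. Applying $\st$ for every $q$, we obtain
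\[
\sum_{(i,l)\in I}(\st B_{il})\,s^l\,(\st v^{(1)})^i=0 .
\]
This is a nontrivial algebraic relation, contrary to the hypothesis. So each $B_i$ vanishes on the circle, and hence on $\mcD$.
\end{proof}

\subsection{A general criterion}

We state the criterion for families, in order to obtain constants that are uniform in the exponents. The parameter $\e$ below will be $\al_*$.

\begin{definition}\label{D-adm}
A \emph{spectral pair} consists of a number $\e\in(0,1]$ and, for $i=1,2$, of numbers $\sigma_i\ge1$ and $a_i\in\R$ with $\sigma_i(1+a_i)\ge1$, a sequence $\mu_n^{(i)}\ge1$ $(n\in\N^*)$, and a real formal series $v^{(i)}=\sum_{k\ge0}v_k^{(i)}s^{-k}$. A family of spectral pairs is \emph{admissible} if the following hold, with constants $\sigma_0>0$ and $C_M$ common to the family.
\begin{enumerate}
\item[(H1)] For all $M\ge0$, $n\ge1$ and $i=1,2$, we have $|v_M^{(i)}|\le C_M$ and
\[
\Bigl|\sigma_i^2(n+a_i)^2-\mu_n^{(i)}-\e\sum_{k<M}v_k^{(i)}(\mu_n^{(i)})^{-k}\Bigr|\le C_M\,\e\,(\mu_n^{(i)})^{-M}.
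\]
\item[(H2)] $|\sigma_i-\sigma_0|+|a_i|\le C_0\e$ for $i=1,2$.
\item[(H3)] The closure of the set of series $v^{(1)}$, for coefficientwise convergence, contains no algebraic series.
\end{enumerate}
\end{definition}

\begin{theorem}\label{T-general}
For every admissible family there is $K\in\N^*$ such that, for all its members and all $\la\ge1$,
\[
\#\bigl\{(n,m):|\mu_n^{(1)}+\mu_m^{(2)}-\la|\le\e\la^{-K}\bigr\}\le K.
\]
\end{theorem}

\begin{proof}
Suppose not. Then for each $j\ge2$ there are a member of the family, a number $\la_j\ge1$, and more than $j$ pairs $(n,m)$ with
\begin{equation}\label{cluster}
|\mu_n^{(1)}+\mu_m^{(2)}-\la_j|\le\e_j\la_j^{-j}.
\end{equation}
Write $X=\sigma_1(n+a_1)$ and $Y=\sigma_2(m+a_2)$. All implied constants are independent of $j$.

{\it Step 1. Infinitely many points of $\mcD$.} By (H1) with $M=0$,
\begin{equation}\label{rough}
X^2+Y^2=\la_j+O(\e_j).
\end{equation}
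Hence $\la_j\to\infty$, and we form the field $\F$ of Section \ref{S3.2}. The numbers $\e_j$ define $\e\in\F_b$, and the series define $v^{(1)},v^{(2)}\in\F_b[[s^{-1}]]$. By (H3), $\st v^{(1)}$ is not algebraic.

Only $O(1)$ of the pairs have $X^2\le\sqrt{\la_j}$. Indeed, for these $Y=\sqrt{\la_j}+O(1)$, and each $Y$ allows $O(1)$ values of $X$. We discard them, and likewise the pairs with $Y^2\le\sqrt{\la_j}$. Distinct remaining values of $X^2$, or of $Y^2$, differ by at least $2\la_j^{1/4}$. So for large $j$ the remaining pairs have distinct $n$, and their values $\mu_n^{(1)}$ differ by at least $1$.

Enumerate the remaining pairs for each $j$. For fixed $r$, the $r$-th pair exists for all large $j$, and its values $X,Y,\mu_n^{(1)}$ define elements $X_r,Y_r,s_r$ of $\F$. By \eqref{cluster}, its values $\mu_m^{(2)}$ define $\la-s_r$. Thus $s_1,s_2,\dots$ are distinct points of $\mcD$. Letting $M\to\infty$ in (H1), we find that the classes of
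\begin{equation}\label{classes}
\frac{X^2-\mu_n^{(1)}}{\e_j}\quad\text{and}\quad\frac{Y^2-\mu_m^{(2)}}{\e_j}
\qquad\text{are}\qquad v^{(1)}(s_r)\quad\text{and}\quad v^{(2)}(\la-s_r).
\end{equation}

{\it Step 2. The case $\e\ne0$ in $\F$.} Use (H1) with $M=2$, together with $1/\mu_n^{(1)}=X^{-2}+O(X^{-4})$, its analogue for $Y$, and $\la_j^{-2}=O(X^{-4})$. This shows that the pairs in \eqref{cluster} satisfy \eqref{near}, with
\[
N^2=\la_j+\e_j\bigl(v_0^{(1)}+v_0^{(2)}\bigr),\qquad c_i=\e_jv_1^{(i)},
\]
and with $b$ independent of $j$. For large $j$, Lemma \ref{L-det} gives a polynomial $P_j$ of degree at most $D$. We normalize its largest coefficient to have modulus $1$. The $P_j$ then define a nonzero polynomial $P$ over $\F$ with $P(X_r^2,Y_r^2)=0$ for all $r$. By \eqref{classes}, every $s_r$ is a zero of
\[
P\bigl(s+\e v^{(1)}(s),\,g(s)\bigr),\qquad\text{where }g(s)=\la-s+\e v^{(2)}(\la-s).
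\]
By Lemma \ref{L-zeros}, the polynomial $\xi\mapsto P(s+\e\xi,g(s))$ is zero for every $s\in\mcD$. As $\e\ne0$, this means that $P(\,\cdot\,,g(s))=0$. But $\|g(s)\|=\|\la-s\|$, so $g$ takes infinitely many values on $\mcD$. Hence $P=0$, a contradiction.

{\it Step 3. The case $\e=0$ in $\F$.} Now $\e_j\le\la_j^{-2}$ for most $j$. By (H2),
\[
\sigma_0^2n^2=X^2+\e_jp_1(X),\qquad\sigma_0^2m^2=Y^2+\e_jp_2(Y),
\]
where $p_1,p_2$ are polynomials of degree at most two, depending on $j$, with bounded coefficients. Together with \eqref{rough}, this gives $\sigma_0^2(n^2+m^2)=\la_j+O(\e_j\la_j)$. So for most $j$ the integer $n^2+m^2$ is the same for all the pairs. Write $\sigma_0^2(n^2+m^2)=\la_j+\e_j\zeta_j$, where $\zeta_j=O(\la_j)$. By \eqref{cluster},
\[
\frac{X^2-\mu_n^{(1)}}{\e_j}+\frac{Y^2-\mu_m^{(2)}}{\e_j}+p_1(X)+p_2(Y)-\zeta_j=O(\la_j^{-j}).
\]
Passing to $\F$, we get
\[
v^{(1)}(s_r)+v^{(2)}(\la-s_r)+p_1(X_r)+p_2(Y_r)-\zeta=0,\qquad X_r^2=s_r,\quad Y_r^2=\la-s_r.
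\]
Multiply the left side of the first equation by the three expressions obtained by changing the signs of $X_r$ and $Y_r$. The product is even in $X_r$ and in $Y_r$. It therefore equals $H(s_r)$, where $H$ is as in Lemma \ref{L-zeros}, is independent of $r$, and has $d=4$ and $B_4=1$. This contradicts that lemma.
\end{proof}

\begin{corollary}\label{C-pair}
For $i=1,2$, let $\mu_n^{(i)}\to+\infty$ be real sequences with complete asymptotic expansions
\begin{equation}\label{expansion}
\sigma_i^2(n+a_i)^2-\mu_n^{(i)}\sim\sum_{k\ge0}v_k^{(i)}(\mu_n^{(i)})^{-k},\qquad\sigma_i>0,\quad a_i\in\R.
\end{equation}
Suppose that at least one of the two formal series is not algebraic. Then there is $K$ such that, for every $\la\ge1$, at most $K$ pairs $(n,m)$ satisfy $|\mu_n^{(1)}+\mu_m^{(2)}-\la|\le\la^{-K}$.
\end{corollary}

\begin{proof}
We may assume that $v^{(1)}$ is not algebraic. Multiply both sequences by a constant so that $\sigma_i\ge1$. Then drop finitely many terms and reindex, to obtain a spectral pair with $\e=1$. It forms an admissible family by itself. Each dropped term occurs in a bounded number of pairs for each $\la$, and the rescaling is absorbed by increasing $K$.
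\end{proof}

\begin{remark}
The Dirichlet eigenvalues of $-\pt_x(p\,\pt_x)+q$ on a compact interval satisfy \eqref{expansion} whenever $p>0$ and $q$ are real and $C^\infty$. This follows from the Liouville transformation and \cite[\S1.5]{Ma}. So, for such coefficients, the Dirichlet operator
\[
-\Div\bigl(\diag(p_1(x_1),p_2(x_2))\nabla\bigr)+q_1(x_1)+q_2(x_2)
\]
on a rectangle can have unbounded multiplicities only if both of its series are algebraic. Some condition is needed, as the Laplacian on the square shows.
\end{remark}

\subsection{Application to $\mcA$}

\begin{theorem}\label{T-sep}
Let $\de\in[0,\frac14]$. There is $K\in\N^*$, depending only on $\de$, such that for all $\al_1,\al_2\in[0,1)$ with $\al_*>0$ and all $\la\ge1$,
\[
\#\bigl\{(n,m):|\la_{nm}-\la|\le\al_*\la^{-K}\bigr\}\le K.
\]
In particular, every eigenvalue of $\mcA$ has multiplicity at most $K$. If $\al_*=0$, the multiplicities are unbounded.
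\end{theorem}

\begin{proof}
By symmetry assume $\al_1=\al_*>0$. With the functions $v_k$ of Lemma \ref{L-asym}, take
\[
\e=\al_1,\qquad\mu_n^{(i)}=\la_n^{(i)},\qquad v_k^{(i)}=\frac{\al_i}{\al_1}v_k(\al_i).
\]
Then (H1) follows from \eqref{asym}, and (H2) from \eqref{param}. By continuity, every series in the closure in (H3) is $\sum_kv_k(\al)s^{-k}$ for some $\al\in[0,1]$. It is divergent, hence not algebraic. So Theorem \ref{T-general} applies to the whole family at once.

If $\al_*=0$, then $\la_{nm}=\sigma_0^2(n^2+m^2)$, and the eigenvalue $\sigma_0^25^k$ has multiplicity at least $k$.
\end{proof}

\begin{remark}
The factor $\al_*$ cannot be replaced by $\al_*^\theta$ with $\theta<1$. Indeed, by \eqref{param} and \eqref{asym}, a fixed multiple eigenvalue of the Laplacian splits by $O(\al_*)$ as $\al_*\to0$.
\end{remark}

The criterion also settles the strongly degenerate range, though without uniformity in the exponents. For $\de=0$ and $\al\in[1,2)$, one replaces the Dirichlet condition at $x=0$ by $(x^\al u')(0)=0$. For all $\al\in[0,2)$ the eigenvalues are then $(\kappa j_{\nu,n})^2$, with $\nu=|1-\al|/(2-\al)$ \cite{CMV}.

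\begin{corollary}
Let $\de=0$ and $\al_1,\al_2\in[0,2)$. The multiplicities of $\mcA^{(1)}+\mcA^{(2)}$ are unbounded if and only if both exponents belong to $\{0,\frac43\}$.
\end{corollary}

\begin{proof}
We have $\nu=\frac12$ exactly when $\al\in\{0,\frac43\}$. The spectrum is then $\{\pi^2n^2\}$ or $\{\pi^2n^2/9\}$. Both contain $\{\pi^2n^2\}$, which gives one implication.

Let $\nu\ne\frac12$. By \eqref{phase}, $\pi\kappa(n+\frac\nu2-\frac14)=\omega+\kappa\psi(\kappa/\omega,\nu)$ at $\omega=\sqrt{\la_n}$. So \eqref{expansion} holds, and its series is algebraic only if the Taylor series of $\psi(\cdot,\nu)$ is. If $2\nu$ is not an odd integer, that Taylor series diverges by \eqref{modulus}. Otherwise $W$ is a polynomial in $z$ with $\pt_zW(0,\nu)=\im(4\nu^2-1)/8\ne0$. Then $2\im\psi=\log(W(z,\nu)/W(-z,\nu))$ is the logarithm of a nonconstant rational function, which is not algebraic. Corollary \ref{C-pair} applies in both cases.
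\end{proof}

\section{Observability}\label{S4}

We return to $\al_1,\al_2\in[0,1)$ and $\de\in[0,\frac14]$. We assume $\al_*>0$ unless stated otherwise, and take $K$ from Theorem \ref{T-sep}. Constants may now depend on the exponents, on $\de$, on $T$ and on the sensor. Put
\[
w(x)=\sqrt{|x|}\,\log(2+|x|),\qquad
T_*=\frac{\ell_1\ell_2}2=\frac{2(1-\de^{\kappa_1})(1-\de^{\kappa_2})}{(2-\al_1)(2-\al_2)}.
\]
By \eqref{asym}, the gaps in each one-dimensional spectrum are bounded below by some $g_0>0$. Counting lattice points in a quarter ellipse, we also get
\begin{equation}\label{weyl}
\#\{(n,m):\la_{nm}\le\La\}=\frac{T_*}{2\pi}\La+O(\sqrt\La).
\end{equation}

\subsection{Point sensors}

A \emph{sensor with $L$ channels} is a map
\[
\mcS f=\bigl(f^{(k_1)}(y_1),\dots,f^{(k_L)}(y_L)\bigr),\qquad y_l\in(\de,1),\quad k_l\ge0.
\]
We apply it to the flux through the side $\{x_1=1\}$. By \eqref{series}, the output is
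\begin{equation}\label{output}
\mcO\vp(t)=\mcS\bigl[\pt_{x_1}\vp(1,\cdot,t)\bigr]
=\sum_{n,m}\vp^0_{nm}e^{\im\la_{nm}t}\gamma_n\,\mcS\Phi_m^{(2)},\qquad\gamma_n=(\Phi_n^{(1)})'(1).
\end{equation}
Lemma \ref{L-energy} gives $2(1-\al_1)\le\gamma_n^2\le3\la_n^{(1)}$. Together with the differential equation, it also bounds each derivative of $\Phi_m^{(2)}$ polynomially in $\la_m^{(2)}$ on compact subsets of $(\de,1)$. So for every $\vp^0\in L^2(\Om_\de)$ the series \eqref{output} converges in the sense of distributions in $t$. We set $\int_0^T|\mcO\vp|^2\df t=+\infty$ if its sum is not in $L^2(0,T)$.

\begin{definition}
For $\La\ge2$, let $\mathcal F_\La$ be the set of linear combinations of at most $K$ functions $\Phi_m^{(2)}$ with $\la_m^{(2)}\le\La$. A sensor is \emph{resolving} if there is $C$ such that
\[
\|f\|_{L^2(\de,1)}\le\La^C|\mcS f|\qquad\text{for all }\La\ge2\text{ and }f\in\mathcal F_\La.
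\]
\end{definition}

\begin{lemma}\label{L-sensor}
The following sensors are resolving:
\begin{enumerate}
\item[(a)] $\mcS f=(f(y),f'(y),\dots,f^{(2K-1)}(y))$, for every $y\in(\de,1)$;
\item[(b)] $\mcS f=(f(y_1),\dots,f(y_K))$, for almost every $(y_1,\dots,y_K)\in(\de,1)^K$.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to consider points in a fixed compact interval $J\subset(\de,1)$.

{\it Step 1. Proof of (a).} Let $f=\sum d_m\Phi_m^{(2)}\in\mathcal F_\La$, and fix an index $m$ of this sum. With products taken over its other indices,
\[
\prod_{m'}\bigl(\mcA^{(2)}-\la_{m'}^{(2)}\bigr)f=d_m\prod_{m'}\bigl(\la_m^{(2)}-\la_{m'}^{(2)}\bigr)\Phi_m^{(2)}.
\]
The operator on the left has order at most $2K-2$. Each factor of the product on the right has modulus at least $g_0$. By Lemma \ref{L-energy}, $|\Phi_m^{(2)}|^2+|(\Phi_m^{(2)})'|^2\ge2(1-\al_2)$. Evaluating the identity and its first derivative at $y$, we obtain
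\begin{equation}\label{jet}
\|f\|_{L^2}\le\La^C\max_{k<2K}|f^{(k)}(y)|,\qquad y\in J.
\end{equation}

{\it Step 2. A sublevel estimate.} Let $f\in\mathcal F_\La$ be real with $\|f\|_{L^2}=1$. Its derivatives of order at most $2K$ are bounded on $J$ by a power of $\La$. By \eqref{jet}, we can therefore cut $J$ into at most $\La^{C}$ intervals, on each of which $|f^{(k)}|\ge\La^{-C}$ for some $k<2K$. Recall that if $k\ge1$ and $|f^{(k)}|\ge\beta$ on an interval, then the subset where $|f|\le\tau$ has measure at most $C_k(\tau/\beta)^{1/k}$ \cite[Section 2]{CCW}. If $k=0$, that subset is empty for $\tau<\beta$. Hence
\begin{equation}\label{sublevel}
|\{y\in J:|f(y)|\le\tau\}|\le\La^C\tau^{1/(2K)},\qquad0<\tau\le1.
\end{equation}

{\it Step 3. Proof of (b).} Fix $m_1<\dots<m_K$ and let $\La=2\la_{m_K}^{(2)}$, which is comparable to $m_K^2$. Put $\Delta_0=1$ and $\Delta_k=\det(\Phi_{m_i}^{(2)}(y_l))_{i,l\le k}$. As a function of $y_k$, the determinant $\Delta_k$ belongs to $\mathcal F_\La$ and has norm at least $|\Delta_{k-1}|$. Apply \eqref{sublevel} to the set where $\Delta_{k-1}\ne0$ and $|\Delta_k|\le\tau|\Delta_{k-1}|$, for $k=1,\dots,K$. By Fubini's theorem,
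\[
|\{y\in J^K:|\Delta_K|\le\tau^K\}|\le K\La^C\tau^{1/(2K)}.
\]
In particular, $\Delta_K\ne0$ almost everywhere. If $\tau=\La^{-C'}$ with $C'$ large, these measures are summable over all tuples $(m_1,\dots,m_K)$. By the Borel--Cantelli lemma, for almost every $y$ there is $C(y)$ such that $|\Delta_K|\ge\La^{-C(y)}$ for all tuples. Cramer's rule gives (b). Sums with fewer than $K$ terms are handled by adding indices from $\{1,\dots,K\}$ with zero coefficients.
\end{proof}

\subsection{Observability from finitely many points}

For $\la\ge1$ let
\[
I_\la=\bigl\{\mu\in\R:|\mu-\la|\le\min\{\al_*,g_0/3\}\,\la^{-K}\bigr\}.
\]
By Theorem \ref{T-sep}, at most $K$ pairs $(n,m)$ have $\la_{nm}\in I_\la$. Their second indices are distinct, because $I_\la$ is shorter than $g_0$.

\begin{lemma}\label{L-filter}
Let $T>T_*$. For every eigenvalue $\la$ of $\mcA$ there is $\chi\in C_0^\infty(0,T)$ such that
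\[
\int_0^T\chi e^{\im\la t}\df t=1,\qquad
\int_0^T\chi e^{\im\la_{nm}t}\df t=0\ \text{ if }\la_{nm}\notin I_\la,\qquad
\|\chi\|_{L^2}\le e^{Cw(\la)},
\]
where $C$ is independent of $\la$.
\end{lemma}

We prove this lemma in Section \ref{S5}.

\begin{theorem}\label{T-obs}
Let $\al_1,\al_2\in[0,1)$ and $\de\in[0,\frac14]$.
\begin{enumerate}
\item[(1)] Let $\al_*>0$ and $T>T_*$. Let $\mcS$ be a resolving sensor, for instance one of those in Lemma \ref{L-sensor}. Then there is $C>0$ such that
\begin{equation}\label{obs}
\sum_{n,m}e^{-Cw(\la_{nm})}|\vp^0_{nm}|^2\le\int_0^T|\mcO\vp(t)|^2\df t
\qquad\text{for all }\vp^0\in L^2(\Om_\de).
\end{equation}
In particular, the output on $(0,T)$ determines $\vp^0$.
\item[(2)] For any sensor with $L$ channels and any $T<T_*/L$, inequality \eqref{obs} fails for every $C$.
\item[(3)] If $\al_*=0$, then for every sensor there is a nonzero solution whose output vanishes for all $t$.
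\end{enumerate}
\end{theorem}

\begin{proof}
{\it Step 1. Proof of (1).} Fix $(n,m)$, and take $\chi$ from Lemma \ref{L-filter} with $\la=\la_{nm}$. Testing \eqref{output} against $\chi$ gives $\mcS f$, where
\[
f=\sum_{\la_{n'm'}\in I_\la}\Bigl(\int_0^T\chi e^{\im\la_{n'm'}t}\df t\Bigr)\vp^0_{n'm'}\gamma_{n'}\Phi_{m'}^{(2)}\in\mathcal F_{\la+1}.
\]
The indices $m'$ are distinct, so the coefficient of $\Phi_m^{(2)}$ is $\gamma_n\vp^0_{nm}$. Since $\mcS$ is resolving,
\[
|\gamma_n\vp^0_{nm}|\le\|f\|_{L^2}\le(\la+1)^Ce^{Cw(\la)}\|\mcO\vp\|_{L^2(0,T)}.
\]
The numbers $|\gamma_n|$ are bounded below, and $\sum e^{-C'w(\la_{nm})}\le1$ for large $C'$ by \eqref{weyl}. Squaring and summing gives \eqref{obs}.

{\it Step 2. Proof of (2).} Choose $\eta>0$ with $L(T+2\eta)(1+\eta)<T_*$. For large $\La$ put $h=2\pi/((1+\eta)\La)$. Consider the data spanned by the eigenfunctions with $\la_{nm}\le\La$, and impose
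\[
\mcO\vp(kh)=0\qquad\text{for all }k\in\mathbb Z\text{ with }kh\in[-\eta,T+\eta].
\]
These are at most $L(T+2\eta)(1+\eta)\La/(2\pi)+L$ linear conditions. By \eqref{weyl}, they have a solution with $\|\vp^0\|_{L^2}=1$. Its output is bounded on $\R$ by a fixed power of $\La$.

Take a Gevrey cutoff $\widehat\Theta$ that equals $1$ on $[0,2\pi/(1+\eta)]$ and is supported in an interval of length less than $2\pi$, such that $\Theta(x)=\frac1{2\pi}\int\widehat\Theta(\xi)e^{\im x\xi}\df\xi$ is $O(e^{-|x|^{3/4}})$. The frequencies of $\mcO\vp$ lie in $[0,\La]$, so Poisson summation gives
\[
\mcO\vp(t)=\sum_{k\in\mathbb Z}\mcO\vp(kh)\,\Theta(t/h-k).
\]
For $t\in[0,T]$, only terms with $|t/h-k|\ge\eta/h$ remain. Thus the right side of \eqref{obs} is $O(e^{-c\La^{3/4}})$ for some $c>0$. The left side is at least $e^{-Cw(\La)}$. Letting $\La\to\infty$ proves (2).

{\it Step 3. Proof of (3).} By Theorem \ref{T-sep}, some eigenspace has dimension greater than the number of channels. It contains $\vp^0\ne0$ with $\mcO\vp(0)=0$, and then $\mcO\vp(t)=e^{\im\la t}\mcO\vp(0)=0$ for all $t$.
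\end{proof}

\begin{remark}
The proof of Theorem \ref{T-general} is by contradiction and gives no value for $K$. We do not know whether $K$ stays bounded as $\de\to0^+$, since the constants in \eqref{asym} do not. For a resolving sensor with $L$ channels, we have shown that the minimal time for \eqref{obs} lies in $[T_*/L,T_*]$. Its exact value, and the best weight in \eqref{obs}, remain open.
\end{remark}

\section{Appendix}\label{S5}

\begin{proof}[Proof of Lemma \ref{L-filter}]
All constants below are independent of $\la$.

{\it Step 1. A canonical product.} Let $\mu$ run over the eigenvalues outside $I_\la$, with multiplicity, and set
\[
G(z)=\prod_\mu\Bigl(1-\frac{z^2}{\mu^2}\Bigr).
\]
At most $K$ eigenvalues were removed, and all eigenvalues exceed $1$. So by \eqref{weyl} the counting function of the $\mu$ is $\frac{T_*}{2\pi}t+O(\sqrt t)$ for $t>0$. We use $\int_0^\infty\log|1-z^2/t^2|\df t=\pi|\Image z|$ for the main term and integrate the error by parts. For $|\Image z|\ge1$ this gives
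\begin{equation}\label{product}
\Bigl|\log|G(z)|-\frac{T_*}2|\Image z|\Bigr|
\le C\int_0^\infty\frac{|z|^2}{\sqrt t\,|t^2-z^2|}\df t\le Cw(|z|).
\end{equation}
The zeros of $G$ are real, so $|G(x+\im y)|$ increases with $|y|$. Hence $G$ has exponential type $T_*/2$, and $|G(x)|\le Ce^{Cw(x)}$ for real $x$.

{\it Step 2. A lower bound at $\la$.} We have
\[
\Bigl|\frac{G(\la+\im)}{G(\la)}\Bigr|^2=\prod_\mu\Bigl(1+\frac1{(\mu-\la)^2}\Bigr)\Bigl(1+\frac1{(\mu+\la)^2}\Bigr).
\]
By \eqref{weyl}, each interval $[t,t+1]$ with $t\ge1$ contains $O(\sqrt t)$ eigenvalues. So there are $O(\sqrt\la)$ factors with $|\mu-\la|\le1$. Each is $O(\la^{2K})$, because $\mu\notin I_\la$. The logarithms of the other factors sum to $O(\sqrt\la)$. With \eqref{product}, this yields $|G(\la)|\ge e^{-Cw(\la)}$.

{\it Step 3. The multiplier.} Let $0<\eta<(T-T_*)/2$. Let $\Psi$ be the Fourier transform of a Gevrey function supported in $[-\eta,\eta]$, chosen so that $\Psi(0)=1$ and $|\Psi(x)|\le Ce^{-|x|^{3/4}}$ on $\R$. The entire function
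\[
F(z)=\frac{G(z)}{G(\la)}\Psi(z-\la)
\]
has exponential type at most $T_*/2+\eta<T/2$. It equals $1$ at $\la$ and vanishes at every $\mu$. Since $w(x)\le C(w(\la)+w(x-\la))$, we have
\[
|F(x)|\le e^{Cw(\la)}e^{-\frac12|x-\la|^{3/4}},\qquad x\in\R.
\]
By the Paley--Wiener theorem, $F(z)=\int\chi_0(t)e^{\im zt}\df t$ for some $\chi_0\in C_0^\infty(-T/2,T/2)$. By Plancherel's theorem, $\|\chi_0\|_{L^2}\le e^{Cw(\la)}$. The function $\chi(t)=e^{-\im\la T/2}\chi_0(t-T/2)$ has the required properties.
\end{proof}

\end{document}
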